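# Stability of the integral control of nonlinear systems without exponentially stable steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-gain integral control is usually justified for plants that have an exponentially stable equilibrium for each constant input. We remove this requirement. The plant is locally Lipschitz and its input is confined to a compact convex set $U\subset\mathbb R^m$. We assume that the dynamics with frozen input has a compact asymptotically stable set $\mathcal A\subset\mathbb R^n\times U$, which need not consist of equilibria. We also assume that on $\mathcal A$ the integrated tracking error points towards an input $u_r$, and that the output equals the reference on the part $\mathcal A_r$ of $\mathcal A$ lying over $u_r$. We equip the saturating PI controller with a time-varying gain law that uses no information about the plant. For every initial gain, the set $\mathcal A_r$ of plant and integrator states is then Lyapunov stable and locally attractive. It attracts any given compact subset of the basin of $\mathcal A$ if the initial gain is small. It attracts all states, for any initial gain, if $\mathcal A$ is globally attractive and admissible inputs produce bounded states. If $\mathcal A_r$ is one equilibrium, with a stable linearization and a positive definite DC gain, then the convergence is exponential, and on compact subsets of the basin a small constant gain suffices. Finally, for any sequence of time-invariant finite-dimensional controllers that regulate a first order lag, we construct one smooth plant in our class on which all of them fail.

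## I. Introduction and the definition of the controller

This paper concerns set-point regulation for a plant $\mathbf P$ of the form

$$\dot x=f(x,v),\qquad y=g(x),\tag{1.1}$$

with $x\in\mathbb R^n$, $v,y\in\mathbb R^m$ and $f,g$ locally Lipschitz. The input $v$ must remain in a compact convex set $U$ with nonempty interior, and $y$ should approach a constant reference $r$.

Weiss and Natarajan [17] treated the case $m=1$ with $f,g$ of class $C^1$. They assume a Lipschitz branch $\Xi(u)$, $u\in U$, of uniformly exponentially stable equilibria, and a steady-state map $G=g\circ\Xi$ whose slope has a positive lower bound. Under further completeness assumptions, their main theorem shows that a saturating integrator with a small constant gain gives exponential convergence from a large compact set $X_T$ of initial states.

A slow integrator responds only to the average of the error. One may therefore expect that, away from the set point, the plant does not have to settle at all. At the set point the matter is more delicate. If the plant is asymptotically but not exponentially stable there, then every constant gain may destabilize it (Example 5.1). For this reason we allow the gain to decrease.

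For $u\in U$, let $\mathcal S(u,w)$ be the projection of $w\in\mathbb R^m$ onto the tangent cone of $U$ at $u$. The *saturating integrator* is the system $\dot u=\mathcal S(u,w)$, see [17] for $m=1$ and [11] for general $m$. Equivalently, $w-\dot u$ belongs to the normal cone of $U$ at $u$ for almost every $t$. By [2, Chapter III], for each continuous $w$ and each $u(0)\in U$ there is a unique locally absolutely continuous solution with values in $U$. Almost everywhere it satisfies

$$\|\dot u\|\le\|w\|,\qquad \langle u-a,\dot u\rangle\le\langle u-a,w\rangle\quad\forall a\in U,\tag{1.2}$$

and two solutions satisfy

$$\|u_1(t)-u_2(t)\|\le\|u_1(0)-u_2(0)\|+\int_0^t\|w_1-w_2\|\,ds.\tag{1.3}$$

Let $e=r-y$ and let $\Pi$ be the projection onto $U$. Our controller is

$$\dot u=\mathcal S(u,ke),\qquad v=\Pi(u+\tau ke),\tag{1.4}$$

$$\dot k=-\gamma\,k^3\exp(k^2t)\,\|e\|,\qquad k(0)=k_0>0,\tag{1.5}$$

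where $\tau,\gamma\ge0$. The controller of [17] is the case $\tau=\gamma=0$. The number $\tau$ is fixed throughout. We write $\zeta=(x,u)$ and $X=\mathbb R^n\times U$. All statements about closed-loop stability and convergence refer to $\zeta\in X$. From (1.2) and (1.4),

$$\|\dot u\|+\|v-u\|\le(1+\tau)\,k\|e\|.\tag{1.6}$$

Informally, our results are as follows. Suppose that for frozen inputs the plant has a compact attractor (Assumption 1), on which the integrated error points towards an input $u_r$ (Assumption 2), and that $y=r$ on the part of the attractor over $u_r$.

- If $\gamma>0$, this part is Lyapunov stable and locally attractive for the closed loop, with no restriction on $k_0$ (Theorem 3.6). The domain of attraction is large if $k_0$ is small. It is all of $X$, for every $k_0$, if the attractor is global and admissible inputs give bounded states (Theorem 4.1).
- Suppose in addition that this part is one equilibrium, with a stable linearization and a positive definite DC gain (Assumption 3). Then the convergence is exponential, and the conclusion of [17] also holds for the original constant-gain controller (Theorem 4.1). Thus exponential stability is needed at one input value only.
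- Without Assumption 3, no sequence of time-invariant regulators, in the sense of Section V, can take the place of (1.5) (Theorem 5.2).

The closest earlier results are those of Lorenzetti and Weiss. In [12] they extend [17] to PI control, and obtain global stability for small gains under an asymptotic gain property. In [11] they treat several inputs. These papers, like [3] and [14], assume exponentially stable equilibria for all the constant inputs considered. The contraction condition of [14] relaxes monotonicity in a different way from Assumption 2, and we do not claim to cover it. Liu and Jiang [8] dispense with exponential stability by means of a state-dependent gain, designed from input-to-state stability gains of the given plant. Passivity offers another route, which needs no bound on the gain [16].

Several ingredients have precedents. Averaging over nonstationary fast motions is used in [1] and [15], where it yields limit theorems and practical stability. Lemmas 2.2, 3.2 and 3.3 are of that kind. Integrator gains that decrease with the accumulated error appear in [10], [9] and [4], for exponentially stable linear plants, possibly with static nonlinearities. For linear plants, exponential weights in adaptation laws were used in [6], and Lyapunov stability was obtained with a time-varying adaptive controller in [13].

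## II. Attractors under slowly varying inputs

In this section no feedback is involved. We compare motions of $\mathbf P$ with those of the *frozen system* $\dot x=f(x,u)$, $\dot u=0$ on $X$.

**Notation.** $\Phi_t(p)$ is the state at time $t$ of the frozen system started at $p\in X$. The diameter of $U$ is $D$. For the set $\mathcal A$ below, $N_\varepsilon=\{p\in X\mid \operatorname{dist}(p,\mathcal A)\le\varepsilon\}$.

> **Assumption 1.** There is a nonempty compact set $\mathcal A\subset X$ that is asymptotically stable for the frozen system. That is, for each $\varepsilon>0$ there is $\delta>0$ with $\Phi_t(N_\delta)\subset N_\varepsilon$ for all $t\ge0$, and the basin
> $$\mathcal B=\{p\in X\mid \operatorname{dist}(\Phi_t(p),\mathcal A)\to0\text{ as }t\to\infty\}$$
> is a neighbourhood of $\mathcal A$ in $X$.

Stability implies that $\mathcal A$ is forward invariant. For any $\delta>0$, each point of $\mathcal B$ has a neighbourhood that is mapped into $N_\delta$ by some $\Phi_t$. Hence $\mathcal B$ is open in $X$, and the convergence to $\mathcal A$ is uniform on each compact $K\subset\mathcal B$. In particular, the following set is compact:

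$$\hat K=\Big\{p\in X\ \Big|\ \operatorname{dist}\Big(p,\ \mathcal A\cup\bigcup_{t\ge0}\Phi_t(K)\Big)\le1\Big\}.$$

We shall twice use Malkin's theorem on total stability [5, §56]. It says that if $F$ is locally Lipschitz and $p_0$ is an asymptotically stable equilibrium of $\dot p=F(p,w_0)$, then for each $\varepsilon>0$ there is $\delta>0$ with this property: if $\|p(0)-p_0\|\le\delta$ and $\sup_t\|w(t)-w_0\|\le\delta$, then the solution of $\dot p=F(p,w(t))$ stays within $\varepsilon$ of $p_0$.

**Remark 2.1.** Let $\Xi:U\to\mathbb R^n$ be continuous and let $\varepsilon_0>0$. Suppose that each $\Xi(u)$ is an asymptotically stable equilibrium of $\dot x=f(x,u)$ that attracts the ball of radius $\varepsilon_0$ around it. Then Assumption 1 holds with $\mathcal A=\{(\Xi(u),u)\mid u\in U\}$. Indeed, $\mathcal B$ contains a tube around $\mathcal A$. By Malkin's theorem, each $p\in\mathcal A$ has a neighbourhood whose frozen trajectories stay within $\varepsilon$ of $p$, and the union of these neighbourhoods contains some $N_\delta$.

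Let $J$ be an interval with first point $t_0$. A locally absolutely continuous path $\zeta=(x,u):J\to X$ is called *$\delta$-slow* if $\dot x=f(x,v)$ for a continuous $v:J\to U$, and

$$\int_I\big(\|\dot u\|+\|v-u\|\big)\,dt\le\delta$$

for every interval $I\subset J$ of length at most 1.

For each compact $K\subset\mathcal B$ and each $T>0$ there is $C\ge1$ such that, if $C\delta<1$, every $\delta$-slow path with $\zeta(t_0)\in K$ satisfies

$$\|\zeta(t)-\Phi_{t-t_0}(\zeta(t_0))\|\le C\delta\qquad\forall t\in J\cap[t_0,t_0+T].\tag{2.1}$$

To see this, note that on this interval $\|u-u(t_0)\|\le(T+1)\delta$, so the integral of $\|v-u(t_0)\|$ is at most $(T+1)^2\delta$. Let $L$ be a Lipschitz constant of $f$ on the product of the $x$-projection of $\hat K$ with $U$. As long as $\zeta\in\hat K$, Gronwall's inequality gives (2.1) with $C=T+1+L(T+1)^2\exp(LT)$. Since $C\delta<1$, the path cannot leave $\hat K$ on this interval.

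**Lemma 2.2.** *Suppose that Assumption 1 holds and let $\varepsilon\in(0,1]$.*

*(a) There is $\delta>0$ such that every $\delta$-slow path starting in $N_\delta$ stays in $N_\varepsilon$.*

*(b) For each compact $K\subset\mathcal B$ there are $\delta,T>0$ such that every $\delta$-slow path with $\zeta(t_0)\in K$ stays in $\hat K$, and lies in $N_\varepsilon$ for $t\ge t_0+T$.*

*Proof.* (a) Choose $\eta\in(0,\varepsilon)$ with $N_\eta\subset\mathcal B$ and $\Phi_t(N_\eta)\subset N_{\varepsilon/2}$ for all $t\ge0$. Choose $T>0$ with $\Phi_T(N_\eta)\subset N_{\eta/2}$. Take $C$ from (2.1) for $N_\eta$ and $T$, and let $C\delta\le\eta/2$. A $\delta$-slow path that is in $N_\eta$ at time $t$ stays in $N_\varepsilon$ on $[t,t+T]$ and is again in $N_\eta$ at time $t+T$. The claim follows by induction.

(b) Let $\delta_1\le1$ be given by (a). Choose $T>0$ with $\Phi_T(K)\subset N_{\delta_1/2}$, take $C$ for $K$ and $T$, and let $C\delta\le\delta_1/2$. By (2.1), the path stays in $\hat K$ until time $t_0+T$, when it is in $N_{\delta_1}$. By (a), it then stays in $N_\varepsilon\subset\hat K$. $\square$

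## III. Local stability of the closed-loop system

We now connect (1.1) with (1.4) and (1.5). The first statement needs no stability assumption.

**Proposition 3.1.** *For every $\zeta(0)\in X$ and $k_0>0$, the closed-loop system has a unique maximal solution. The gain $k$ is positive and nonincreasing. If $x$ is bounded, then the solution exists for all $t\ge0$.*

*Proof.* Fix initial data at a time $t_0$. Given a continuous triple $(x,u,k)$ on $[t_0,t_0+s]$, compute $e$ and $v$ from it. Form a new triple by integrating the right sides of the equations for $x$ and $k$, and by feeding $ke$ to the saturating integrator. These right sides and $ke$ are locally Lipschitz in $(x,u,k)$, uniformly for bounded $t$. By (1.2) and (1.3), for small $s$ we obtain a contraction of the closed unit ball, in the supremum norm, around the constant initial triple. The number $s$ can be chosen uniformly for bounded data and bounded $t_0$.

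Equation (1.5) has the form $\dot k=-a(t)k$ with $a$ continuous and nonnegative, so $k$ is positive and nonincreasing. Since $u\in U$, only $x$ can escape. $\square$

The next assumption replaces the monotonicity of the steady-state map, which need not exist in our setting.

> **Assumption 2.** Assumption 1 holds, and for the reference $r$ there is $u_r\in U$ with the following property. Put
> $$h(x,u)=\langle u-u_r,\ g(x)-r\rangle .$$
> For each $p=(x,u)\in\mathcal A$ with $u\ne u_r$ there is some $T>0$ such that $\int_0^T h(\Phi_t(p))\,dt>0$.

In the situation of Remark 2.1, with $G=g\circ\Xi$, this means that $\langle u-u_r,G(u)-r\rangle>0$ for $u\neq u_r$. If $m=1$ and $G$ is strictly increasing, it holds for every real $r$, with $u_r=G^{-1}(r)$ if $r\in G(U)$ and with $u_r$ an endpoint of $U$ otherwise.

**Notation.** We put $\mathcal A_r=\{(x,u)\in\mathcal A\mid u=u_r\}$, and we call $r$ *attained* if $g(x)=r$ on $\mathcal A_r$.

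The set $\mathcal A_r$ is compact and forward invariant under $\Phi$. It is nonempty, because $\mathcal A$ and $\mathcal B$ have the same projection to $U$, which is thus closed and open in the connected set $U$. By compactness, for each $\varepsilon\in(0,1]$ there is $\varepsilon'\in(0,\varepsilon]$ such that

$$(x,u)\in N_{\varepsilon'},\quad\|u-u_r\|\le2\varepsilon'\quad\Longrightarrow\quad\operatorname{dist}((x,u),\mathcal A_r)\le\varepsilon.\tag{3.1}$$

**Lemma 3.2.** *Suppose that Assumption 2 holds and let $\rho>0$. There are $T,\delta>0$ such that every $\delta$-slow path on $[t_0,t_0+T]$ with $\zeta(t_0)\in N_\delta$ and $\|u(t_0)-u_r\|\ge\rho$ satisfies*

$$\int_{t_0}^{t_0+T}h(\zeta(t))\,dt\ge1.$$

*Proof.* The set $\mathcal A^\rho=\{(x,u)\in\mathcal A\mid\|u-u_r\|\ge\rho/2\}$ is compact and forward invariant. If $\delta\le\rho/2$, then $\zeta(t_0)$ is within $\delta$ of a point of $\mathcal A^\rho$. In particular, there is nothing to prove if $\mathcal A^\rho$ is empty.

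By Assumption 2, continuity and a finite covering, there are $c,T_0,T_1>0$ such that for each $p\in\mathcal A^\rho$ the integral of $h(\Phi_t(p))$ over some initial interval, of length in $[T_0,T_1]$, is at least $c$. Using this repeatedly along a frozen trajectory, we split $[0,T]$ into such intervals and a remainder of length at most $T_1$. Hence

$$\int_0^Th(\Phi_t(p))\,dt\ \ge\ c\Big(\frac T{T_1}-1\Big)-T_1\max_{\mathcal A}|h|\qquad\forall p\in\mathcal A^\rho.$$

Fix $T$ so that the right side is at least 3. The left side is then at least 2 on a compact neighbourhood $K\subset\mathcal B$ of $\mathcal A^\rho$. For small $\delta$, the claim follows from (2.1) and the uniform continuity of $h$ on $\hat K$. $\square$

We call a closed-loop trajectory *$\delta$-quiet* on $J$ if $k$ drops by at most $\delta$ on $J$, and $(1+\tau)\int_Ik\|e\|\,dt\le\delta$ for every interval $I\subset J$ of length at most 1. By (1.6), such a trajectory is $\delta$-slow.

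**Lemma 3.3.** *Suppose that Assumption 2 holds and let $\varepsilon\in(0,1]$. There is $\delta>0$, independent of $k_0$ and $\gamma$, with the following property. If a trajectory is $\delta$-quiet on $J$ and $\zeta(t_0)\in N_\delta$, then*

$$\zeta(t)\in N_\varepsilon,\qquad\|u(t)-u_r\|\le\|u(t_0)-u_r\|+\varepsilon\qquad\forall t\in J.$$

*If moreover $J=[t_0,\infty)$ and $\int_Jk\,dt=\infty$, then $\|u(t)-u_r\|\le\varepsilon$ for all large $t$.*

*Proof.* Take $T,\delta_1$ from Lemma 3.2 with $\rho=\varepsilon/2$, and let $M=\max_{N_1}|h|$. Choose $\delta\le\delta_1$ so small that Lemma 2.2(a) keeps $\zeta$ in $N_{\min\{\delta_1,\varepsilon\}}$, and

$$\big(2D(T+1)+MT\big)\delta\le\rho^2/2.\tag{3.2}$$

Put $V=\frac12\|u-u_r\|^2$ and $s_i=t_0+iT$. On an interval of length at most $T$, the function $V$ changes by at most $D(T+1)\delta$. By (1.2), $\dot V\le-k\,h(\zeta)$. If $\|u(s_i)-u_r\|\ge\rho$ and $s_{i+1}\in J$, then Lemma 3.2 gives

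$$\begin{aligned}V(s_{i+1})-V(s_i)&\le-k(s_i)\int_{s_i}^{s_{i+1}}h(\zeta)\,dt+\int_{s_i}^{s_{i+1}}\big(k(s_i)-k\big)h(\zeta)\,dt\\&\le-k(s_i)+MT\big(k(s_i)-k(s_{i+1})\big).\end{aligned}\tag{3.3}$$

Summed over any set of indices, the last terms contribute at most $MT\delta$.

Let $t\in J\cap[s_j,s_{j+1})$. Suppose first that $\|u(s_i)-u_r\|<\rho$ for some $i\le j$, and take the largest such $i$. We use the bound $D(T+1)\delta$ on the intervals starting at $s_i$ and $s_j$, and (3.3) on those in between. By (3.2), $V(t)\le\rho^2$, so that $\|u(t)-u_r\|\le\varepsilon$.

If there is no such $i$, then (3.2) and (3.3) give

$$V(t)\le V(t_0)+\frac{\rho^2}2-\sum_{i<j}k(s_i)\le V(t_0)+\frac{\rho^2}2-\frac1T\int_{t_0}^{s_j}k\,ds.$$

The first claim follows in both cases. If $\int_Jk\,dt=\infty$, the second case is impossible for large $t$, since $V\ge0$. $\square$

So far we have used only that $k$ is positive and nonincreasing. The law (1.5) enters through the identity

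$$\frac d{dt}\,\frac1k=\gamma\exp(k^2t)\,k\|e\|.\tag{3.4}$$

If $\gamma>0$ and $k(t)\ge\kappa>0$, integration of (3.4) gives

$$\int_0^t\exp(\kappa^2s)\,k(s)\|e(s)\|\,ds\le\frac1{\gamma\kappa}.\tag{3.5}$$

**Lemma 3.4.** *Suppose that Assumption 2 holds and $\gamma>0$. If a trajectory exists for all $t\ge0$ and eventually stays in a compact subset of $\mathcal B$, then*

$$u(t)\to u_r,\qquad\operatorname{dist}(\zeta(t),\mathcal A_r)\to0.\tag{3.6}$$

*If $r$ is attained, then $y(t)\to r$. If $u_r$ is interior to $U$, then $\frac1t\int_0^ty\,ds\to r$, whether or not $r$ is attained.*

*Proof.* Let $E$ be a bound for $\|e\|$, and put $\ell=k^{-2}$ and $C=\max\{1,6\gamma E\}$. We have $\dot\ell=2\gamma\exp(t/\ell)\|e\|$. Wherever $\ell(t)>\ell(0)+Ct$, we have $\ell(t)>t$ and hence $\dot\ell\le C$. Therefore $\ell(t)\le\ell(0)+Ct$ for all $t$, that is,

$$k(t)\ge(k_0^{-2}+Ct)^{-1/2}.\tag{3.7}$$

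In particular, $\int_0^\infty k\,dt=\infty$.

Let $k_\infty=\lim_{t\to\infty} k(t)$. If $k_\infty=0$, then $k\|e\|\to0$. If $k_\infty>0$, then $k\|e\|$ is integrable by (3.5). In both cases, for every $\delta>0$ the trajectory is $\delta$-quiet on $[t_0,\infty)$ for all large $t_0$. Lemma 2.2(b) now gives $\operatorname{dist}(\zeta,\mathcal A)\to0$, and then Lemma 3.3 gives $u\to u_r$. With (3.1) this proves (3.6), and so $y\to r$ if $r$ is attained.

If $u_r$ is interior, then $e=\dot u/k$ after some time $t_0$. Integrating by parts,

$$\Big\|\int_{t_0}^te\,ds\Big\|=\Big\|\Big[\frac{u-u_r}k\Big]_{t_0}^t-\int_{t_0}^t(u-u_r)\,d\Big(\frac1k\Big)\Big\|\le\frac{2D}{k(t)}.$$

By (3.7), this is $O(\sqrt t)$. $\square$

For exponential rates we add a condition at the set point.

> **Assumption 3.** Assumption 2 holds, $\mathcal A_r$ consists of one point $\zeta_r=(x_r,u_r)$, and $g(x_r)=r$. The functions $f$ and $g$ are $C^1$ near $\zeta_r$ and $x_r$, and $A=\frac{\partial f}{\partial x}(\zeta_r)$ is Hurwitz. The DC gain $G_0=-g'(x_r)A^{-1}\frac{\partial f}{\partial v}(\zeta_r)$ satisfies $G_0+G_0^\top>0$.

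**Lemma 3.5.** *Suppose that Assumption 3 holds.*

*(a) There are $\varepsilon_*\in(0,1]$ and $k_*,c,M>0$ such that, for any $\gamma\ge0$, if $\|\zeta(t_0)-\zeta_r\|\le\varepsilon_*$ and $k(t_0)\le k_*$, then*

$$\|\zeta(t)-\zeta_r\|\le M\exp\Big(-c\int_{t_0}^tk\,ds\Big)\|\zeta(t_0)-\zeta_r\|\qquad\forall t\ge t_0.$$

*(b) If $\gamma>0$, then every trajectory that converges to $\zeta_r$ does so at an exponential rate, and its gain has a positive limit.*

*Proof.* (a) Since $\mathcal A_r$ is forward invariant, $f(\zeta_r)=0$. The implicit function theorem gives a $C^1$ function $\Xi$ near $u_r$ with $\Xi(u_r)=x_r$, $f(\Xi(u),u)=0$ and $(g\circ\Xi)'(u_r)=G_0$. Put $\xi=x-\Xi(u)$ and $w=u-u_r$. Choose $Q>0$ with $A^\top Q+QA=-2I$, and $\mu>0$ with $G_0+G_0^\top\ge6\mu I$. We have

$$f(x,u)=\int_0^1\frac{\partial f}{\partial x}(\Xi(u)+s\xi,u)\,\xi\,ds.$$

Hence, in a small ball around $\zeta_r$,

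$$2\xi^\top Qf(x,u)\le-\|\xi\|^2,\qquad\langle w,g(\Xi(u))-r\rangle\ge2\mu\|w\|^2.$$

Moreover, $\dot\xi-f(x,u)=f(x,v)-f(x,u)-\Xi'(u)\dot u$. By (1.6), in this ball

$$\frac d{dt}\,\xi^\top Q\xi\le-\|\xi\|^2+L_1\|\xi\|\,k\|e\|\tag{3.8}$$

for some constant $L_1$. Also, $\|e\|$ is at most a constant times $\|\xi\|+\|w\|$. Using (1.2), we find that $W=\xi^\top Q\xi+\frac12\|w\|^2$ satisfies, for some constant $L$,

$$\begin{aligned}\dot W&\le-\|\xi\|^2-2\mu k\|w\|^2+Lk\|\xi\|(\|\xi\|+\|w\|)\\&\le-\Big(1-kL-\frac{kL^2}{4\mu}\Big)\|\xi\|^2-\mu k\|w\|^2.\end{aligned}$$

Thus there are $k_*,c>0$ such that $\dot W\le-2ckW$ when $k\le k_*$. In the ball, $W$ is bounded above and below by positive multiples of $\|\zeta-\zeta_r\|^2$. Trajectories starting close enough to $\zeta_r$ therefore stay in the ball, and (a) follows.

(b) Suppose that $k\to0$. Choose $t_0$ so that (a) applies and $k(t_0)\le c/2$, and put $\sigma(t)=\int_{t_0}^tk\,ds$. As $k$ is nonincreasing,

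$$k(t)^2t\le k(t_0)^2t_0+\frac c2\,\sigma(t)\qquad\forall t\ge t_0.$$

By (3.4) and (a), the derivative of $1/k$ is at most a constant times $\dot\sigma\exp(-c\sigma/2)$, which is integrable. So $1/k$ is bounded, a contradiction. Hence $k_\infty=\lim k(t)>0$.

By (3.5), the function $\exp(k_\infty^2t)\,k\|e\|$ is integrable. Consequently $\|u(t)-u_r\|\le\int_t^\infty k\|e\|\,ds$ decays exponentially. For large $t$, (3.8) shows that $Z=\xi^\top Q\xi$ satisfies $\dot Z\le-\lambda Z+k\|e\|$ with some $\lambda\in(0,k_\infty^2]$. Thus $\exp(\lambda t)Z(t)$ is bounded, and $\xi$ decays exponentially as well. $\square$

In the following theorem the initial gain is arbitrary. In particular, the loop with the constant gain $k_0$ may be unstable.

**Theorem 3.6.** *Suppose that Assumption 2 holds and $r$ is attained. Let $k_0>0$ and $\gamma>0$. For each $\varepsilon>0$ there is $\delta>0$ such that the following holds. If a closed-loop trajectory satisfies $\operatorname{dist}(\zeta(t_0),\mathcal A_r)\le\delta$ at some time $t_0\ge0$, then it exists for all later times,*

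$$\operatorname{dist}(\zeta(t),\mathcal A_r)\le\varepsilon\qquad\forall t\ge t_0,$$

*and*

$$\operatorname{dist}(\zeta(t),\mathcal A_r)\to0,\qquad u(t)\to u_r,\qquad y(t)\to r.$$

*Under Assumption 3, the convergence is exponential.*

*Proof.* We first observe that for each $\varepsilon\in(0,1]$ there is $\delta(\varepsilon)\in(0,\varepsilon]$ with the following property. A trajectory that is within $\delta(\varepsilon)$ of $\mathcal A_r$ at the first point of an interval $J$ stays within $\varepsilon$ of $\mathcal A_r$ on $J$, provided that one of these conditions holds:

(i) it is $\delta(\varepsilon)$-quiet on $J$;

(ii) $(1+\tau)\int_Jk\|e\|\,dt\le\delta(\varepsilon)$.

Indeed, take $\varepsilon'$ from (3.1), and let $\delta(\varepsilon)\le\varepsilon'$ be small enough for Lemmas 2.2(a) and 3.3, applied with $\varepsilon'$. In case (i), use Lemma 3.3 and (3.1). In case (ii), the trajectory is $\delta(\varepsilon)$-slow and $u$ moves by at most $\delta(\varepsilon)$, so Lemma 2.2(a) and (3.1) apply.

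We may assume that $\varepsilon<1$ and $N_\varepsilon\subset\mathcal B$. Put $\delta_1=\delta(\varepsilon)$ and $\delta_2=\delta(\delta_1)$, and let $E$ bound $\|r-g(x)\|$ on $N_1$. Choose first $\kappa>0$ and then $T>0$ so that

$$\kappa\le\delta_1,\qquad(1+\tau)\kappa E\le\delta_1,\qquad\frac{1+\tau}{\gamma\kappa}\exp(-\kappa^2T)\le\delta_2.$$

We follow the trajectory through three stages.

*The interval $[t_0,t_0+T]$.* Let $p\in\mathcal A_r$ be nearest to $\zeta(t_0)$, and put $\Delta(t)=\zeta(t)-\Phi_{t-t_0}(p)$. The frozen trajectory stays in $\mathcal A_r$, where $g=r$. Hence, while $\|\Delta\|\le1$, the error $\|e\|$ is at most a constant times $\|\Delta\|$. Using (1.6) and $k\le k_0$, we get $\|\dot\Delta\|\le C\|\Delta\|$, with $C$ independent of $t_0$ and $p$. With $\delta=\delta_2\exp(-CT)$, the trajectory stays within $\delta_2$ of $\mathcal A_r$ up to the time $t_1=t_0+T$.

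*The times $t\ge t_1$ at which $k(t)>\kappa$.* These times form an interval, possibly empty or unbounded. Since $t_1\ge T$, on this interval (3.5) gives

$$(1+\tau)\int_{t_1}^tk\|e\|\,ds\le\frac{1+\tau}{\gamma\kappa}\exp(-\kappa^2T)\le\delta_2.$$

By (ii), the trajectory stays within $\delta_1$ of $\mathcal A_r$.

*The remaining times, if any.* This stage starts within $\delta_1$ of $\mathcal A_r$, and $k\le\kappa$ throughout. The trajectory is therefore $\delta_1$-quiet as long as it is in $N_1$. By (i), it stays within $\varepsilon<1$ of $\mathcal A_r$ during that time, so it never leaves $N_1$.

By Proposition 3.1 the trajectory exists for all $t\ge t_0$. It stays in the compact set $N_\varepsilon\subset\mathcal B$, and Lemmas 3.4 and 3.5(b) complete the proof. $\square$

## IV. Large and global domains of attraction

We now show that the closed loop can recover any compact part of the open-loop basin $\mathcal B$. No completeness assumption is needed for this, in forward or in backward time.

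**Theorem 4.1.** *Suppose that Assumption 1 holds. Let $K\subset\mathcal B$ be compact and let $R>0$.*

*(a) There is $k_K>0$ with the following property. Let $k_0\in(0,k_K]$ and $\gamma>0$, and let $r$ be any reference with $\|r\|\le R$ that satisfies Assumption 2. Then every closed-loop trajectory starting in $K$ exists for all $t\ge0$ and satisfies*

$$u(t)\to u_r,\qquad\operatorname{dist}(\zeta(t),\mathcal A_r)\to0.$$

*If $r$ is attained, then $y(t)\to r$. Under Assumption 3, the convergence is exponential and $k$ has a positive limit.*

*(b) Suppose that $\mathcal B=X$, and that every state trajectory of $\mathbf P$ with a measurable $U$-valued input is bounded. Then the conclusions of (a) hold for all $k_0,\gamma>0$, all initial states in $X$ and all $r$ that satisfy Assumption 2.*

*(c) Let $\gamma=0$, so that the gain is constant, and let $r$ satisfy Assumption 3. There is $k_{K,r}>0$ such that for every $k\in(0,k_{K,r}]$, the point $\zeta_r$ is a locally exponentially stable equilibrium of the closed-loop system, and its domain of attraction contains $K$.*

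*Proof.* Let $\varepsilon\in(0,1]$ be such that $N_\varepsilon\subset\mathcal B$. Take $\delta\le\varepsilon$ and $T$ from Lemma 2.2(b). Let $E$ be the sum of $R$ and the maximum of $\|g(x)\|$ over the points of $X$ within distance 1 of $\hat K$. Suppose that

$$(1+\tau)k_0E\le\delta.\tag{4.1}$$

A trajectory starting in $K$ is $\delta$-slow as long as it is within distance 1 of $\hat K$. By Lemma 2.2(b), it is in $\hat K$ during that time, so by continuity it never leaves $\hat K$. Thus it exists for all $t\ge0$, is $\delta$-slow, and lies in $N_\varepsilon$ for $t\ge T$. This holds for every $\gamma\ge0$. For $\gamma>0$, Lemmas 3.4 and 3.5(b) give (a).

In (b), extend the input $v$ of a maximal closed-loop solution by a constant, if necessary. The hypothesis shows that $x$ is bounded. Hence the solution exists for all $t\ge0$ and stays in a compact subset of $\mathcal B=X$. The same two lemmas apply.

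For (c), take $\varepsilon_*$ and $k_*$ from Lemma 3.5(a). Let $\varepsilon'$ correspond to $\varepsilon_*$ in (3.1), and let $\delta_1$ be given by Lemma 3.3 for $\varepsilon'$. Apply the first paragraph with $\varepsilon\le\delta_1$ and $R\ge\|r\|$, and let $k=k_0\le k_*$ satisfy (4.1). Since $k$ is constant, a trajectory from $K$ is $\delta_1$-quiet, and $\zeta(T)\in N_{\delta_1}$. By Lemma 3.3 and (3.1), it eventually comes within $\varepsilon_*$ of $\zeta_r$. Lemma 3.5(a) gives both its convergence and the local exponential stability. $\square$

**Remark 4.2.** The hypotheses of [17] imply Assumption 3. Indeed, Remark 2.1 applies. The matrix $\exp(At)$ is the derivative of the flow at $x_r$, so it inherits the exponential bound assumed in [17], and $G_0=G'(u_r)>0$. The compact sets $X_T$ of [17] lie in $\mathcal B$. Therefore part (c), with $m=1$ and $\tau=0$, contains the main theorem of [17].

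Now let $m=1$, assume only the hypotheses of Remark 2.1, and let $G$ be strictly increasing. Then Theorems 3.6 and 4.1(a) apply to every $r\in G(U)$. The equilibria may attract arbitrarily slowly, $\Xi$ need not be Lipschitz, and the slope of $G$ may vanish. For local asymptotic stability, the single choice $k_0=\gamma=1$ serves all these plants.

**Example 4.3.** Let $U=[-1,1]$, $b\in\mathbb R$, and consider the plant with state $(\xi,z)\in\mathbb R\times\mathbb C$ given by

$$\dot\xi=v-\xi,\qquad\dot z=(v+i-|z|^2)z,\qquad y=\xi+b\operatorname{Re}z.$$

For each positive constant input, the only equilibrium is unstable and there is a limit cycle. Let $u^+=\max\{u,0\}$. The function $|\xi-u|+(|z|-\sqrt{u^+})^+$ is continuous and proper on $X$, and it decreases to zero along frozen trajectories. So Assumption 1 holds with $\mathcal A=\{\xi=u,\ |z|^2\le u^+\}$ and $\mathcal B=X$. Admissible inputs clearly give bounded states.

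On $\mathcal A$ we have $y=u+b|z(t)|\cos(t+\theta)$, with $|z|$ bounded and monotone. The oscillating term therefore has a bounded integral, and Assumption 2 holds with $u_r=r$ for each $r\in(-1,1)$.

If $r<0$, Assumption 3 holds with $G_0=1$. A small constant gain then gives exponential tracking from any prescribed compact set, including states on the limit cycles. With $\gamma>0$ and any $k_0$, from every initial state, $y$ tends to $r$ if $r\le0$, and the time average of $y$ tends to $r$ if $r>0$.

**Remark 4.4.** For $\gamma>0$, the exponential rates above may depend on the trajectory, and Theorem 3.6 gives no linear bound on the overshoot. We have also assumed exact measurements. By (3.5), a persistent error in the measured signal would drive $k$ to zero.

## V. Why the gain has to change

In this section $m=1$ and $U=[-1,1]$. We first show that Assumption 3 cannot be dropped from Theorem 4.1(c), even if only asymptotic stability is wanted.

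**Example 5.1.** Consider

$$\dot x_1=x_2-\|x\|^2(x_1-v),\qquad\dot x_2=v-x_1-\|x\|^2x_2,\qquad y=x_1.$$

For a constant input $u$, the vector $z=x-(u,0)$ satisfies $\frac d{dt}\|z\|^2=-2\|x\|^2\|z\|^2$, and $x=0$ is not an equilibrium unless $u=0$. By LaSalle's principle, $\Xi(u)=(u,0)$ is globally asymptotically stable, and $G(u)=u$. For any admissible input, $\|x\|$ decreases when $\|x\|\ge2$. So Theorems 3.6 and 4.1(b) apply.

With $r=0$ and a constant gain $k$, the linearized closed loop has the characteristic polynomial $s^3+(1+\tau k)s+k$. It has a negative real root, and its roots sum to zero. The origin is therefore unstable for all $k>0$ and $\tau\ge0$.

One might try a nonlinear integrator or a controller of higher order instead. Consider any time-invariant controller

$$\dot c=F(c,e),\qquad v=H(c,e),$$

with a finite-dimensional state and locally Lipschitz $F$ and $H$. We call it a *regulator* if its loop with the first order lag $\dot\xi=v-\xi$, $y=\xi$ has the following two properties.

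1. For $r=0$, the origin is an asymptotically stable equilibrium.
2. There are a neighbourhood $\mathcal N$ of the origin and $r_0>0$ such that, for each constant $r\in[0,r_0]$, we have $\xi(t)\to r$ uniformly for initial states in $\mathcal N$.

For instance, $\dot c=\varphi(e)$, $v=c$ is a regulator whenever $\varphi$ is locally Lipschitz and $e\varphi(e)>0$ for $e\ne0$, since its loop reduces to $\ddot e+\dot e+\varphi(e)=0$. Only small signals occur below, so saturation plays no role.

**Theorem 5.2.** *Let $\mathbf C_1,\mathbf C_2,\dots$ be regulators of arbitrary orders. There is a $C^\infty$ plant with $n=3$ that has the following properties.*

*(a) Admissible inputs produce bounded states. For every constant input $u$, the point $\Xi(u)=(u,0,0)$ is a globally asymptotically stable equilibrium, which is locally exponentially stable if $u\ne0$. Moreover, $G(u)=u$.*

*(b) For $r=0$ and every $j$, the loop formed by this plant and $\mathbf C_j$ has trajectories that start arbitrarily close to the origin and along which neither the state nor the input converges.*

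*Proof.* After renumbering, we may assume that each controller occurs infinitely often in the sequence. Let $\chi:\mathbb R\to[0,1]$ be smooth and $2\pi$-periodic, equal to 1 on $[0,\pi/2]$ and to 0 on $[\pi,3\pi/2]$. Let $\Gamma_j=\{z\in\mathbb C\mid|z|=2^{-j}\}$. Let $\beta_j$ be a smooth real function on $\mathbb C$ that equals 1 on $\Gamma_j$ and is supported where $\frac34\le2^j|z|\le\frac54$. These supports are disjoint. We put

$$\psi(z)=\sum_{j\ge1}\rho_j\beta_j(z)\chi(\arg z),\qquad\omega(z)=\sum_{j\ge1}\omega_j\beta_j(z),$$

with positive numbers $\rho_j,\omega_j$ chosen below. We require that the $j$-th term of each sum has $C^j$ norm at most $2^{-j}$. Then $\psi$ and $\omega$ are smooth and vanish at 0.

Let $\mathcal N_j$ and $r_{0,j}$ belong to $\mathbf C_j$. Consider the loop of $\mathbf C_j$ with the lag, started at the origin and driven by any continuous reference with values in $[0,\rho_j]$. By Malkin's theorem, we can choose $\rho_j\le r_{0,j}$ so small that its state stays in $\mathcal N_j$, with $|\xi|\le2^{-j}$ and $|v|<1$.

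Next choose $T_j>0$ such that, for the constant references $r=0$ and $r=\rho_j$ and all initial states in $\mathcal N_j$, we have $|\xi(t)-r|\le\rho_j/3$ for $t\ge T_j$. Finally, take $\omega_j\le\pi/(4T_j)$.

Let $(\xi_j,c_j)$ be the response of this loop, from the origin, to the reference $\rho_j\chi(\omega_jt)$. When the phase $\theta=\omega_jt$ (mod $2\pi$) lies in one of the two arcs below, the reference has been constant for a time at least $T_j$. Hence $\xi=\xi_j(t)$ satisfies

$$\xi\ge\tfrac23\rho_j\ \text{ if }\theta\in\big(\tfrac\pi4,\tfrac\pi2\big),\qquad\xi\le\tfrac13\rho_j\ \text{ if }\theta\in\big(\tfrac{5\pi}4,\tfrac{3\pi}2\big).\tag{5.1}$$

Let $Z_j$ be the set of those $(\xi,z)\in[-2^{-j},2^{-j}]\times\Gamma_j$ that satisfy (5.1) with $\theta=\arg z$. It is compact, because the arcs are open. It contains no full circle $\{\xi\}\times\Gamma_j$. The set $Z=\{(0,0)\}\cup\bigcup_jZ_j$ is closed. Every closed subset of a Euclidean space is the zero set of a smooth nonnegative function [7, Theorem 2.29], so there is a smooth $a\ge0$ that vanishes exactly on $Z$. Our plant is

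$$\dot\xi=v-\xi,\qquad\dot z=\big(i\omega(z)-a(\xi,z)\big)z,\qquad y=\xi-\psi(z).$$

We verify (a). Since $|z|$ is nonincreasing for every input, states are bounded and the equilibrium $(u,0)$ is Lyapunov stable. For a constant input $u$, we have $\xi\to u$, and $|z|$ has a limit $\varrho$. Suppose that $\varrho>0$. The positive limit set of the trajectory is a nonempty invariant subset of $\{u\}\times\{|z|=\varrho\}$, so $a=0$ on it. Thus it lies in some $Z_j$, and the motion on it is a rotation with speed $\omega_j>0$. It must then be the full circle $\{u\}\times\Gamma_j$, which is impossible. Hence $\varrho=0$.

The Jacobian at $(u,0)$ has the eigenvalues $-1$, $-a(u,0)$, $-a(u,0)$, and $a(u,0)>0$ for $u\ne0$. Also, $G(u)=u-\psi(0)=u$.

For (b), connect the plant to $\mathbf C_j$ with $r=0$, so that $e=\psi(z)-\xi$. Put $z_j(t)=2^{-j}\exp(i\omega_jt)$. Then $\psi(z_j(t))=\rho_j\chi(\omega_jt)$, and $a(\xi_j(t),z_j(t))=0$ because this point lies in $Z_j$. Therefore $(\xi_j,z_j,c_j)$ is a closed-loop trajectory, and it starts at distance $2^{-j}$ from the origin. By (5.1), $\xi_j$ does not converge. Since $\dot\xi_j=v-\xi_j$, neither does $v$. Each controller occurs for arbitrarily large $j$, which proves (b). $\square$

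**Remark 5.3.** The plant just constructed satisfies the stability and monotonicity hypotheses of [17], except that exponential stability is lost at the input 0. Taking $\mathbf C_j$ to be $\dot c=\varphi(e)/j$, $v=c$, we see that no fixed nonlinear integrator works on all such plants for all sufficiently small gains. By Theorems 3.6 and 4.1(b), the controller (1.4), (1.5) gives Lyapunov stability and global convergence on each of them, for any $k_0,\gamma>0$.

## References

[1] Z. Artstein and A. Vigodner, Singularly perturbed ordinary differential equations with dynamic limits, *Proc. Royal Soc. Edinburgh A*, vol. 126, 1996, pp. 541-569.

[2] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] C.A. Desoer and C.-A. Lin, Tracking and disturbance rejection of MIMO nonlinear systems with PI controller, *IEEE Trans. Automatic Control*, vol. 30, 1985, pp. 861-867.

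[4] T. Fliegner, H. Logemann and E.P. Ryan, Low-gain integral control of continuous-time linear systems subject to input and output nonlinearities, *Automatica*, vol. 39, 2003, pp. 455-462.

[5] W. Hahn, *Stability of Motion*, Springer-Verlag, Berlin, 1967.

[6] A. Ilchmann and D.H. Owens, Adaptive stabilization with exponential decay, *Systems & Control Letters*, vol. 14, 1990, pp. 437-443.

[7] J.M. Lee, *Introduction to Smooth Manifolds* (second edition), Springer, New York, 2013.

[8] T. Liu and Z.-P. Jiang, Singular perturbation: when the perturbation parameter becomes a state-dependent function, arXiv preprint, 2024.

[9] H. Logemann and E.P. Ryan, Time-varying and adaptive integral control of infinite-dimensional regular linear systems with input nonlinearities, *SIAM J. Control and Optimization*, vol. 38, 2000, pp. 1120-1144.

[10] H. Logemann and S. Townley, Low-gain control of uncertain regular linear systems, *SIAM J. Control and Optimization*, vol. 35, 1997, pp. 78-116.

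[11] P. Lorenzetti and G. Weiss, PI control of stable nonlinear plants using projected dynamical systems, *Automatica*, vol. 146, 2022, article 110606.

[12] P. Lorenzetti and G. Weiss, Saturating PI control of stable nonlinear systems using singular perturbations, *IEEE Trans. Automatic Control*, vol. 68, 2023, pp. 867-882.

[13] D.E. Miller and E.J. Davison, An adaptive controller which provides Lyapunov stability, *IEEE Trans. Automatic Control*, vol. 34, 1989, pp. 599-609.

[14] J.W. Simpson-Porco, Analysis and synthesis of low-gain integral controllers for nonlinear systems, *IEEE Trans. Automatic Control*, vol. 66, 2021, pp. 4148-4159.

[15] A.R. Teel, L. Moreau and D. Nešić, A unified framework for input-to-state stability in systems with two time scales, *IEEE Trans. Automatic Control*, vol. 48, 2003, pp. 1526-1544.

[16] N. Vanspranghe, P. Lorenzetti, L. Paunonen and G. Weiss, Projected integral control of impedance passive nonlinear systems, arXiv:2506.14267, 2025.

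[17] G. Weiss and V. Natarajan, Stability of the integral control of stable nonlinear systems, *Proc. International Conference on the Science of Electrical Engineering* (ICSEE), 2016, arXiv:1610.04868.
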